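\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\cd}{\xrightarrow{d}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{A Necessary and Sufficient Condition for the Wild Bootstrap of the
High Dimensional Spatial-Sign Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The wild bootstrap of \citet{ZF} calibrates the one-sample spatial-sign test with signs centered at the sample spatial median. It is known to be consistent under inverse-moment and spectral assumptions when $n\tau\to\infty$, where $\tau$ is the squared Frobenius norm of the sign covariance matrix. For elliptical data with arbitrary scatter and arbitrary positive radius, we prove that it is consistent if and only if $\Lambda_n^2/(n^2\tau)\to0$, where $\Lambda_n\in[1,\sqrt n]$ is an explicit radial index. The error is $O_p\{n^{-1/2}+\Lambda_n^2/(n^2\tau)\}$, and neither term can be improved. We also identify the bootstrap limit beyond the threshold, and show that a bootstrap of pairwise differences attains the rate $n^{-1/2}$ without any growth condition.
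\end{abstract}

\section{Introduction}

Whether a multivariate population is centered at a given point is one of the first questions asked of a data set. Hotelling's statistic cannot answer it when the dimension $p$ exceeds the sample size $n$. The usual replacements, due to \citet{BS} and \citet{CQ}, are built from inner products between observations.

Under strong correlation such statistics are not asymptotically normal, so calibration becomes the main issue. \citet{WX} described all their possible limits in the two-sample problem and obtained critical values by randomizing differences of paired observations. For degenerate U-statistics, \citet{Liu} recently gave optimal Berry--Esseen rates for the weighted chi-square limit.

With heavy tails it is preferable to work with spatial signs. \citet{WPL} introduced the sign version of the inner-product test, and \citet{ZGCZ} calibrated it by a chi-square approximation. The closest work to ours is \citet{ZF}. They derived the mixed normal and chi-square limit and proposed a wild bootstrap of signs centered at the spatial median. Their consistency theorem assumes four inverse moments of the radius, a spectral bound, and $n\tau\to\infty$, which for spherical data means $p=o(n)$. The same conditions appear in the monograph of \citet{Feng}. For a related two-sample bootstrap, \citet{FW} allow $p=o\{n^2/\log^2(p+n)\}$ when the spectrum is bounded, again assuming four inverse moments. All of these conditions are only sufficient.

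The difficulty lies in the estimated center. In fixed dimension, \citet{DVT} showed that its effect on the sign covariance matrix is negligible under symmetry and inverse-moment conditions. \citet{Zou} found that it biases the sign test of sphericity in high dimension, and corrected the bias for $p$ up to order $n^2$.

We have three results. The main one characterizes consistency of the Zhao--Feng bootstrap over all elliptical models with $p\ge2$ and no atom at the center, and gives a sharp error rate. It shows that $n\tau\to\infty$ suffices with no moment or spectral assumption, and that with two inverse moments the exact condition is $n^2\tau\to\infty$. Every exponent between $1$ and $2$ occurs as a threshold. The second result gives the bootstrap limit when $n^2\tau$ stays bounded. The third is that pairwise differencing removes the threshold.

Section~\ref{sec:test} sets up the test and Section~\ref{sec:boot} states the bootstrap results. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

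\section{Spatial Sign based Test}\label{sec:test}

We observe i.i.d.\ vectors
\begin{equation}\label{eq:model}
X_i=\mu+r_i\Gamma u_i\in\mathbb R^p,\qquad i=1,\dots,n,
\end{equation}
where $p\ge2$, $\Sigma=\Gamma\Gamma^\top\ne0$, $u_i$ is uniform on $\mathbb S^{p-1}$, and $r_i>0$ is independent of $u_i$. The quantities $p,\mu,\Gamma$ and the law of $r_i$ may depend on $n$ in any way. Let $U(x)=x/\|x\|$, with $U(0)=0$. The test of \citet{WPL} rejects $H_0:\mu=0$ for large values of $S_n^{\rm obs}=\sum_{i<j}U(X_i)^\top U(X_j)$.

\subsection{Limit null distribution}

Put $R_i=\|X_i-\mu\|$, $U_i=U(X_i-\mu)$, $\Sigma_U=\E U_1U_1^\top$, and
\[
\tau=\tr(\Sigma_U^2),\qquad \sigma_n^2=\binom n2\tau,\qquad
S_n=\sum_{i<j}U_i^\top U_j,\qquad T_n=S_n/\sigma_n .
\]
For every $\mu$, the law $\law(T_n)$ is the null law of $S_n^{\rm obs}/\sigma_n$. As in \citet{ZF}, we use the distance
\[
\|\law(X)-\law(Y)\|_3=\sup_{f\in\mathcal F_3}|\E f(X)-\E f(Y)|,\qquad
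\mathcal F_3=\Big\{f\in C^3:\max_{0\le k\le3}\|f^{(k)}\|_\infty\le1\Big\}.
\]
Let $Q_p=(Z^\top\Sigma_UZ-1)/\sqrt{2\tau}$ with $Z\sim N(0,I_p)$. Zhao and Feng approximate $T_n$ by $Q_p$ when $\kappa_4=\E(U_1^\top U_2)^4/\tau^2$ is $o(n^{2/3})$. We need the preliminary fact that this condition always holds.

\begin{proposition}\label{prop:null}
Under \eqref{eq:model}, $\kappa_4\le C$ and $\|\law(T_n)-\law(Q_p)\|_3\le Cn^{-1/2}$ for all $n\ge2$, where $C$ is universal.
\end{proposition}

We also use the following known fact (\citealp[Corollary 1]{WX}; \citealp[Corollary 2.4]{ZF}). If the $i$th largest eigenvalue of $\Sigma_U/\sqrt\tau$ tends to $\alpha_i$ for each $i$, then
\begin{equation}\label{eq:limit}
Q_p\cd T_\infty=\Big(1-\sum_{i\ge1}\alpha_i^2\Big)^{1/2}Z_0+2^{-1/2}\sum_{i\ge1}\alpha_i(Z_i^2-1),
\end{equation}
with $Z_i$ i.i.d.\ $N(0,1)$. Every subsequence has a further subsequence of this kind, and $T_\infty$ has a continuous distribution function.

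\section{Wild Bootstrap}\label{sec:boot}

Let $\hat\mu$ be any measurable minimizer of $x\mapsto\sum_i\|X_i-x\|$, and let $\hat U_i=U(X_i-\hat\mu)$. The bootstrap statistic of \citet{ZF} is
\[
S^*=\sum_{i<j}e_ie_j\hat U_i^\top\hat U_j,\qquad T^*=S^*/\sigma_n ,
\]
where the $e_i$ are i.i.d.\ Rademacher or i.i.d.\ $N(0,1)$, independent of the data. All our results hold for both choices. Write $\law^*$, $\Pbb^*$ and $\E^*$ for law, probability and expectation given the data. The test rejects when $S_n^{\rm obs}$ exceeds the $(1-\alpha)$-quantile of $\law^*(S^*)$. Uncentered sign flips are already exact under $H_0$; centering serves to estimate the null law whatever $\mu$ is. We therefore study
\[
\mathcal E_n=\|\law^*(T^*)-\law(T_n)\|_3 ,
\]
and call the bootstrap \emph{consistent} if $\mathcal E_n\to0$ in probability.

For $t>0$ define
\[
b_t(x)=\frac{t}{\sqrt{t^2+x^2}},\qquad m_k(t)=\E\, b_t(R_1)^k .
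\]
For $k>0$, the function $m_k$ increases strictly and continuously from $0$ to $1$. Let $t_n$ solve $m_1(t_n)=n^{-1/2}$, and set
\begin{equation}\label{eq:index}
\Lambda_n=n\,m_2(t_n),\qquad \delta_n=\frac{\Lambda_n}{n\sqrt\tau}.
\end{equation}
Since $m_1^2\le m_2\le m_1$, we have $1\le\Lambda_n\le\sqrt n$. With $\zeta_q=\E R_1^{-q}$, the index $\Lambda_n$ is a truncated version of $\zeta_2/\zeta_1^2$ that exists for every radial law.

We write $Y_n\asymp_p a_n$ if for each $\epsilon>0$ there is $K$ with $\liminf\Pbb(a_n/K\le Y_n\le Ka_n)\ge1-\epsilon$.

\begin{theorem}\label{thm:main}
Along any sequence of models \eqref{eq:model}, the following hold.
\begin{enumerate}
\item[(i)] $\mathcal E_n=O_p(n^{-1/2}+\delta_n^2)$.
\item[(ii)] If $n^{1/2}\delta_n^2\to\infty$, then $\mathcal E_n\asymp_p\min(1,\delta_n^2)$.
\item[(iii)] The bootstrap is consistent if and only if $\delta_n\to0$. This is also equivalent to
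\[
\sup_x|\Pbb^*(T^*\le x)-\Pbb(T_n\le x)|\to0\quad\text{in probability},
\]
and it implies that the size of the test tends to $\alpha$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:q}
\begin{enumerate}
\item[(a)] For consistency, $n\tau\to\infty$ is always sufficient and $n^2\tau\to\infty$ is always necessary.
\item[(b)] If $\zeta_q<\infty$ and $\zeta_q/\zeta_1^q=O(1)$ for some $q\in[1,2]$, then $\mathcal E_n=O_p\{n^{-1/2}+(n^q\tau)^{-1}\}$. For $q=2$, the bootstrap is consistent if and only if $n^2\tau\to\infty$.
\item[(c)] For each $q\in[1,2]$ there are radial laws such that, with $\Sigma=I_p$, we have $\zeta_q/\zeta_1^q\le2$ and the bootstrap is consistent if and only if $p=o(n^q)$.
\end{enumerate}
\end{corollary}

Theorem 3.5 of \citet{ZF} gives consistency, without a rate, when $\zeta_4/\zeta_1^4=O(1)$, $n\tau\to\infty$, $p\to\infty$ and a spectral bound holds. Under the first two of these conditions alone, part (b) gives $\mathcal E_n=O_p(n^{-1/2})$.

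The next result describes the failure beyond the threshold.

\begin{theorem}\label{thm:beyond}
Suppose that $\zeta_q<\infty$ and $\zeta_q/\zeta_1^q=O(1)$ for some $q>2$. Suppose also that $\zeta_2/\zeta_1^2\to\Lambda_\infty$, $n^2\tau\to\ell\in[0,\infty)$ and $Q_p\cd T_\infty$. Then $S_n\cd\sqrt{\ell/2}\,T_\infty$, whereas $\law^*(S^*)$ converges weakly, in probability, to the law of
\[
\sqrt{\ell/2}\,T_\infty+\tfrac12(\Lambda_\infty-1)(Z'^2-1)-\tfrac12(Z''^2-1).
\]
Here $Z',Z''$ are $N(0,1)$, and $T_\infty,Z',Z''$ are independent.
\end{theorem}

The excess variance is $\{1+(\Lambda_\infty-1)^2\}/2$. The same function of $\zeta_2/\zeta_1^2$ leads the bias correction of \citet{Zou}.

The threshold comes from the centering, and it can be avoided. Differences of paired observations were used for mean tests by \citet{WX}, and their spatial signs by \citet{Marden} and \citet{VKO}. Combining these ideas, let $n'=\lfloor n/2\rfloor$, $\check U_k=U(X_{2k-1}-X_{2k})$ and
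\[
T_D^*=\sigma_{n'}^{-1}\sum_{1\le k<l\le n'}e_ke_l\check U_k^\top\check U_l .
\]
The difference test rejects when $S_n^{\rm obs}/\sigma_n$ exceeds the $(1-\alpha)$-quantile of $\law^*(T_D^*)$. The unknown $\tau$ cancels from this rule.

\begin{theorem}\label{thm:diff}
\begin{enumerate}
\item[(i)] Under \eqref{eq:model}, $\E\|\law^*(T_D^*)-\law(T_n)\|_3\le Cn^{-1/2}$ for all $n\ge4$, where $C$ is universal. The size of the difference test tends to $\alpha$ along every sequence of models.
\item[(ii)] No estimator of $\law(S_n/n)$ has $\|\cdot\|_3$-error $o_p(n^{-1/2})$ along every sequence of bivariate normal models.
\end{enumerate}
\end{theorem}

For $p=2$ we have $\sigma_n\asymp n$. Hence part (ii) shows that the term $n^{-1/2}$ cannot be improved, either in part (i) or in Theorem~\ref{thm:main}.

\section{Examples}\label{sec:ex}

First take $\Sigma=I_p$ and $\Pbb(R_1\le x)=x^\nu$ on $[0,1]$, with $\nu>0$ fixed. This family was simulated by \citet{DVT}. Here $\tau=1/p$, and $m_k(t)\asymp t^\nu+t^k\int_t^1x^{\nu-k-1}dx$ as $t\to0$. Substituting in \eqref{eq:index} gives Table~\ref{tab}.

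\begin{table}[ht]
\centering
\caption{The median-centered bootstrap is consistent if and only if $p=o(p_n^{\rm crit})$.}\label{tab}
\begin{tabular}{c|ccccc}
\toprule
 & $\nu<1$ & $\nu=1$ & $1<\nu<2$ & $\nu=2$ & $\nu>2$\\
\midrule
order of $\Lambda_n$ & $n^{1/2}$ & $n^{1/2}/\log n$ & $n^{1-\nu/2}$ & $\log n$ & $1$\\
$p_n^{\rm crit}$ & $n$ & $n\log^2n$ & $n^\nu$ & $n^2/\log^2n$ & $n^2$\\
\bottomrule
\end{tabular}
\end{table}

The second example shows that inconsistency can cost all of the power, even for normal data.

\begin{proposition}\label{prop:power}
Let $X_i\sim N(\mu,I_p)$, $p/n^2\to\infty$ and $0<\alpha\le1/2$. The size of the median-centered test tends to $0$. There are alternatives along which its power tends to $0$, while the power of the difference test tends to $1$.
\end{proposition}

\section{Conclusion}\label{sec:con}

The single number $\Lambda_n^2/(n^2\tau)$ decides whether the median-centered wild bootstrap is consistent. The admissible effective dimension $1/\tau$ ranges from $o(n)$ to $o(n^2)$, according to how much mass lies near the center. Pairwise differencing works in every dimension at the optimal rate.

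Our rates are for the metric $\|\cdot\|_3$. In Kolmogorov distance we have characterized consistency but have not found the rate. It would also be useful to have exact thresholds for the diagonally standardized two-sample bootstrap of \citet{FW}.

\section{Appendix}

By translation, rotation and rescaling of $r_i$, we take $\mu=0$ and $\Gamma=\diag(\theta_1,\dots,\theta_p)^{1/2}$, with $\theta_1\ge\dots\ge\theta_p\ge0$ and $\sum_j\theta_j=1$. Since $p\ge2$, the law of $X_i$ has no atoms, so the $X_i$ are almost surely distinct and nonzero. The optimality condition for $\hat\mu$ then gives
\begin{equation}\label{eq:score}
\Big\|\sum_i\hat U_i\Big\|\le I(\hat\mu\in\{X_1,\dots,X_n\}).
\end{equation}

For a matrix $A$, let $A_i$ be its $i$th column, let $\rho(A)=\sum_i\|A_i\|^3$, and let $\off(A)$ be $A$ with its diagonal set to zero. For a vector $x$, let $D_x=\diag(x)$. For symmetric $A$ with zero diagonal, put $W(A)=e^\top Ae/\sqrt2$, so that $\E^*W(A)^2=\|A\|_F^2$. Let $G=(U_i^\top U_j)$, $\hat G=(\hat U_i^\top\hat U_j)$ and $\varsigma=\{n(n-1)\tau\}^{1/2}$. Outside Lemma~\ref{lem:quad}, we reserve
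\[
A=\off(G)/\varsigma,\qquad \hat A=\off(\hat G)/\varsigma,\qquad\text{so that } T^*=W(\hat A).
\]

\subsection{Proof of Proposition~\ref{prop:null}}

\begin{lemma}\label{lem:mom}
(a) For each integer $k\ge1$, $\E|G_{12}|^k\le C_k\tau^{k/2}$.

(b) Let $\tau\to0$ and fix nonnegative integers $k_1,k_2,k_3,l,l'$. For large $n$ and all $t>0$,
\[
\E\Big[|G_{12}|^l|G_{13}|^{l'}\prod_{i=1}^3b_t(R_i)^{k_i}\Big]\le C\tau^{(l+l')/2}\prod_{i=1}^3m_{k_i}(t).
\]
\end{lemma}

\begin{proof}
Write $u_1=Z/\|Z\|$ with $Z\sim N(0,I_p)$, and let $V=Z^\top\Sigma Z$, so that $U_1=\Gamma Z/\sqrt V$. By Cauchy--Schwarz,
\[
(\Sigma_U)_{jj}=\theta_j\E(Z_j^2/V)\ge\frac{\theta_j}{\E(Z_j^2V)}=\frac{\theta_j}{1+2\theta_j}.
\]
Hence $\theta_1^2\le\tr\Sigma^2\le9\tau$. If $\theta_1>1/(4k)$, then (a) follows from $|G_{12}|\le1$. Otherwise, concavity of the logarithm gives $\E e^{-sV}=\prod_j(1+2s\theta_j)^{-1/2}\le\{1+s/(2k)\}^{-2k}$. Therefore
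\[
\E V^{-k}=\frac1{(k-1)!}\int_0^\infty s^{k-1}\E e^{-sV}ds\le C_k .
\]
With an independent copy $\tilde Z$ of $Z$, we obtain
\[
\E|G_{12}|^k\le\{\E(Z^\top\Sigma\tilde Z)^{2k}\}^{1/2}\,\E V^{-k}\le C_k(\tr\Sigma^2)^{k/2},
\]
which proves (a).

For (b), let $\xi_i=\sqrt p\,\|\Gamma u_i\|$ and $b_i^0=b_t(r_i/\sqrt p)$. The $b_i^0$ are independent of the $u_j$, and
\[
b_i^0/\max(1,\xi_i)\le b_t(R_i)\le b_i^0\max(1,\xi_i^{-1}).
\]
Since $\E\xi_i^2=1$, we have $\Pbb(\xi_i\le2)\ge3/4$, so the left inequality gives $\E(b_i^0)^k\le C_km_k(t)$. Next, $V=\xi_1^2\cdot\|Z\|^2/p$ with independent factors, so Jensen's inequality gives $\E\xi_1^{-2k}\le\E V^{-k}$. As $\theta_1\to0$, this is eventually bounded for every $k$. Now apply the right inequality, factor out the $b_i^0$, and use H\"older's inequality and (a).
\end{proof}

Part (a) gives $\kappa_4\le C$. The rest is the argument of \citet[Theorems 2.1 and 2.2]{ZF}, which we recall. Replace the $U_k$ one at a time by independent $N_k\sim N(0,\Sigma_U)$. The first two moments match, so each step changes $\E f$, $f\in\mathcal F_3$, by at most two terms of the form $\E|\Delta|^3/6$. Here $\Delta=\sigma_n^{-1}\sum_{j\ne k}Y_k^\top Y_j$, and each $Y_j$ is $U_j$ or $N_j$.

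Since $\E(x^\top N_j)^4\le3\E(x^\top U_j)^4$ for all $x$, we have $\E(Y_k^\top Y_j)^4\le9\kappa_4\tau^2$. Given $Y_k$, the summands of $\Delta$ are independent and centered, so $\E\Delta^4\le Cn^{-2}$. The total change is thus at most $Cn^{-1/2}$. Finally,
\[
\frac{\sum_{i<j}N_i^\top N_j}{\sigma_n}
=\frac{\|\sum_iN_i\|^2-n}{2\sigma_n}-\frac{\sum_i(\|N_i\|^2-1)}{2\sigma_n}.
\]
The first term has the law of $\sqrt{n/(n-1)}\,Q_p$. The second is centered with variance $1/(n-1)$. \qed

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:mono}
For $q\ge1$, the ratio $m_q(t)/m_1(t)^q$ is nonincreasing in $t$. It is at most $\zeta_q/\zeta_1^q$ if $\zeta_q<\infty$.
\end{lemma}

\begin{proof}
Since $t\,\partial_tb_t=b_t(1-b_t^2)$, we have $t\,\partial_t\log(m_q/m_1^q)=q(m_3/m_1-m_{q+2}/m_q)$. This is nonpositive because $k\mapsto m_k$ is log-convex. As $t\downarrow0$, $m_k(t)/t^k\uparrow\zeta_k$.
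\end{proof}

The next lemma localizes $\hat\mu$ by the usual convexity argument for M-estimators. The work is in bounding the curvature without assumptions.

\begin{lemma}\label{lem:loc}
(a) For all $t>0$, $\Pbb(\|\hat\mu\|\ge t)\le C/\{\sqrt n\,m_2(t)\}$, where $C$ is universal.

(b) If $\tau\to0$, then $\Pbb(\|\hat\mu\|\ge t)\le10/\{\sqrt n\,m_1(t)\}$ for large $n$ and all $t>0$.
\end{lemma}

\begin{proof}
Let $K_i=I_p$ if $R_i\le t/4$, and $K_i=b_t(R_i)(I_p-U_iU_i^\top)$ otherwise. For a unit vector $v$ and $s=v^\top U_i$,
\[
\|X_i-tv\|-R_i\ge-ts\,I(R_i>t/4)+\tfrac t3\,v^\top K_iv .
\]
Indeed, if $R_i\le t/4$ the left side is at least $t/2$. Otherwise use the identity $\|X_i-tv\|^2=(R_i-ts)^2+t^2(1-s^2)$, which gives
\[
\|X_i-tv\|-|R_i-ts|\ge\frac{t^2(1-s^2)}{2(R_i+t)}.
\]
If $\|\hat\mu\|\ge t$, convexity gives $\sum_i(\|X_i-tv\|-R_i)\le0$ for $v=U(\hat\mu)$. Hence
\[
n\lambda_{\min}(\E K_1)\le3\Big\|\sum_iU_iI(R_i>t/4)\Big\|+\Big\|\sum_i(K_i-\E K_i)\Big\|_{\op}.
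\]
The first sum is centered, by symmetry. In the second, $K_i$ is a combination of $I_p$ and $U_iU_i^\top$ with coefficients bounded by one. Taking second moments of the scalar part and, in Frobenius norm, of the other part shows that the right side has mean at most $5\sqrt n$. By Markov's inequality, it remains to bound $\lambda_{\min}(\E K_1)$ from below.

For (b), note that $K_1\succeq b_t(R_1)(I_p-U_1U_1^\top)$ and that, by Lemma~\ref{lem:mom},
\[
\|\E\,b_t(R_1)U_1U_1^\top\|_F^2=\E\,b_t(R_1)b_t(R_2)G_{12}^2\le Cm_1(t)^2\tau .
\]
So $\lambda_{\min}(\E K_1)\ge m_1(t)/2$ for large $n$.

For (a), drop the sample index, write $b=b_t(R)$, and let $U_{(k)}$ be the $k$th coordinate of $U$. The matrix $\E K$ is diagonal, by symmetry in each coordinate. On $\mathcal G=\{U_{(k)}^2\le1/2\}\cup\{R\le t/4\}$ we have $K_{kk}\ge b^2/2$. It therefore suffices to show that
\begin{equation}\label{eq:good}
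\E\,b^2I(\mathcal G^c)\le C\,\E\,b^2I(\mathcal G).
\end{equation}
Condition on $r$ and on the direction of $u$ with its $k$th coordinate deleted. Then $|u_{(k)}|=\sin\phi$, where $\phi$ has the nonincreasing density $h\propto\cos^{p-2}\phi$ on $[0,\pi/2]$. For constants $x,y\ge0$,
\[
R^2=x^2\sin^2\phi+y^2\cos^2\phi,\qquad U_{(k)}^2=x^2\sin^2\phi/R^2 .
\]
We may assume that $\mathcal G^c$ has positive conditional probability, so $x>0$.

Suppose $x\le y$, and let $\psi=\arctan(x/y)\le\pi/4$. Then $\mathcal G^c\subset(\pi/2-\psi,\pi/2]$, and $x\le R\le\sqrt5\,x$ on $[\pi/2-2\psi,\pi/2]$. The shift $\phi\mapsto\phi-\psi$ maps $\mathcal G^c$ into $\mathcal G$, does not decrease $h$, and changes $b^2$ by a factor of at most $5$. This gives \eqref{eq:good}.

Suppose $x>y$. Then $R$ and $U_{(k)}^2$ are nondecreasing in $\phi$, and at least one of them tends to zero as $\phi\to0$. So $\mathcal G^c=(\phi_0,\pi/2]$ with $\phi_0>0$. At $\phi_0$ we have $R\ge t/4$ and $U_{(k)}^2\ge1/2$, whence $t^2+R(\phi_0)^2\le34x^2\phi_0^2$. It follows that $b(\phi)\le t/(x\sin\phi)\le Cb(\phi_0)\phi_0/\phi$, and
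\[
\int_{\phi_0}^{\pi/2}b^2h\le Cb(\phi_0)^2h(\phi_0)\phi_0\le C\int_0^{\phi_0}b^2h .
\]
This is again \eqref{eq:good}.
\end{proof}

For symmetric matrices $A$ and $H$, let $\gamma(A,H)$ be the supremum of $|\tr(MAH)|$ over symmetric $M$ that commute with $A$ and satisfy $\|M\|_{\op}\le1$. Part (a) below is the standard invariance principle for quadratic forms; see \citet{MOO}.

\begin{lemma}\label{lem:quad}
Let $A,H$ be fixed symmetric matrices with zero diagonal, and let
\[
\mathcal D=\|\law(W(A+H))-\law(W(A))\|_3 .
\]
The following hold with universal constants $c,C>0$.

(a) Switching between Rademacher and Gaussian multipliers changes $\E f(W(A))$ by at most $C\|f'''\|_\infty\rho(A)$.

(b) $\mathcal D\le C\{\|H\|_F^2+\gamma(A,H)+\rho(A)\}$.

(c) If $\|A\|_F\le2$, then $(2+\|H\|_F)^2\,\mathcal D\ge c\|H\|_F^2-C\{\gamma(A,H)+\rho(A)\}$.
\end{lemma}

\begin{proof}
(a) The form depends on $e_i$ only through the term $\sqrt2\,e_iA_i^\top e$. Its third absolute moment is at most $C\|A_i\|^3$ for any mixture of the two types of multiplier. Replace the multipliers one at a time.

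(b) We may assume $\|H\|_F\le1$. By (a) and the bound $\rho(A+H)\le4\rho(A)+4\|H\|_F^3$, we may take $e$ Gaussian. For $f\in\mathcal F_3$, the difference $\E f(W(A+H))-\E f(W(A))$ is within $\|H\|_F^2/2$ of $\E f'(W(A))W(H)$. Gaussian integration by parts gives
\[
\E f'(W(A))W(H)=\tr(MAH),\qquad M=\E f''(W(A))ee^\top .
\]
By sign symmetry, $M$ is diagonal in an eigenbasis of $A$, and $\|M\|_{\op}\le1$.

(c) Let $\omega=c_0/(2+\|H\|_F)$ with $c_0\le1/2$. Put $h(x)=\log(1+2\omega^2x^2)$ and $F(A)=\tr h(A)$. For Gaussian $e$, $|\E\exp\{\mathrm i\omega W(A)\}|=\exp\{-F(A)/4\}$. Both $F(A)$ and $F(A+H)$ are at most $1/2$. Both spectra lie in $[-1/(2\omega),1/(2\omega)]$, where $h''\ge8\omega^2/9$.

We now argue as for Klein's trace inequality. Apply
\[
h(y)-h(x)-h'(x)(y-x)\ge\tfrac49\omega^2(y-x)^2
\]
to each eigenvalue $x$ of $A$ and each eigenvalue $y$ of $A+H$. Multiply by the squared inner product of the two eigenvectors, and sum. Since $h'(A)=4\omega^2(I+2\omega^2A^2)^{-1}A$, this gives
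\[
F(A+H)-F(A)\ge\tfrac49\omega^2\{\|H\|_F^2-9\gamma(A,H)\}.
\]
So the two characteristic functions differ at $\omega$ by at least $\omega^2\{\|H\|_F^2-9\gamma(A,H)\}/11$. All the functions $x\mapsto\cos(\omega x+\phi)$ belong to $\mathcal F_3$, which proves the Gaussian case. For these functions, passing to Rademacher multipliers costs at most
\[
C\omega^3\{\rho(A)+\|H\|_F^3\}\le C\omega^2\{\rho(A)+c_0\|H\|_F^2\}.
\]
Choose $c_0$ small enough.
\end{proof}

The last lemma treats the bootstrap with known center.

\begin{lemma}\label{lem:oracle}
For $A=\off(G)/\varsigma$, we have $\|A\|_F\to1$ in probability. With a universal constant $C$,
\[
\E\rho(A)\le Cn^{-1/2},\qquad \E\|\law^*(W(A))-\law(T_n)\|_3\le Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:mom}(a) and Minkowski's inequality give $\E\|A_i\|^{2k}\le C_kn^{-k}$ and $\E\|A\|_F^{2k}\le C_k$. This bounds $\E\rho(A)$. Also, $\|A\|_F^2$ is a U-statistic with mean one and variance at most $2\kappa_4/n$.

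For the last claim we may take Rademacher multipliers, by Lemma~\ref{lem:quad}(a). Let $\mathcal H$ be the Sobolev space with norm
\[
\|f\|_{\mathcal H}^2=\sum_{k=0}^3\int\frac{f^{(k)}(x)^2}{1+x^2}\,dx .
\]
The class $\mathcal F_3$ is bounded in $\mathcal H$. Sobolev's inequality on $[x,x+1]$ gives $|f(x)|+|f''(x)|\le C(1+|x|)\|f\|_{\mathcal H}$. So $\Pi=\law^*(W(A))$ is a random element of the dual Hilbert space $\mathcal H'$. Its mean is $\law(T_n)$, because $(e_iU_i)_i$ has the law of $(U_i)_i$.

Write $W(A)=W_i+e_i\Delta_i$ with $\Delta_i=\sqrt2A_i^\top e$. The law $\Pi_i=\law^*(W_i)$ does not depend on $U_i$. In a Taylor expansion around $W_i$ the linear term has mean zero, so
\[
\|\Pi-\Pi_i\|_{\mathcal H'}\le C\,\E^*[(1+|W_i|+|\Delta_i|)\Delta_i^2]\le C(1+\|A\|_F)\|A_i\|^2 .
\]
The Efron--Stein inequality, applied to each coordinate in an orthonormal basis, now gives
\[
\E\|\Pi-\E\Pi\|_{\mathcal H'}^2\le\sum_i\E\|\Pi-\Pi_i\|_{\mathcal H'}^2\le C/n .\qedhere
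\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\Lambda=\Lambda_n$ and $\delta=\delta_n$. By passing to subsequences, it suffices to prove (i) and (ii) when $\inf_n\tau>0$ and when $\tau\to0$.

In each case we fix $L\ge1$, choose $t=t(n,L)$ with $\limsup\Pbb(\|\hat\mu\|\ge t)\le C/L$, and work on the event $\{\|\hat\mu\|<t\}$. The constants in subsequent bounds may depend on $L$. Since $L$ is arbitrary, stochastic orders of quantities not involving $L$ then hold without this restriction. Put $w_i=b_t(R_i)$.

\subsubsection*{Case 1: $\inf_n\tau>0$}

Here $\delta^2=O(1/n)$, so only (i) needs proof. Choose $t$ with $m_2(t)=L/\sqrt n$, as Lemma~\ref{lem:loc}(a) permits. Let $y=\hat\mu/t$ and $k_i=tR_i^{-1}I(R_i>2t)$. In Frobenius norm,
\[
\hat U_i\hat U_i^\top-U_iU_i^\top=-k_i\{yU_i^\top+U_iy^\top-2(y^\top U_i)U_iU_i^\top\}+O(w_i^2).
\]
This is Taylor's formula if $R_i>2t$. Otherwise it holds because $w_i^2\ge1/5$.

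The vectors $k_iU_i$ and the tensors $k_iU_i^{\otimes3}$ are centered and have Euclidean norm at most one. As $\|y\|\le1$,
\[
\Big\|\sum_i(\hat U_i\hat U_i^\top-U_iU_i^\top)\Big\|_F
\le2\Big\|\sum_ik_iU_i\Big\|+2\Big\|\sum_ik_iU_i^{\otimes3}\Big\|+C\|w\|^2=O_p(\sqrt n).
\]
The matrices $\sum_i\hat U_i\hat U_i^\top$ and $\sum_iU_iU_i^\top$ have the same nonzero eigenvalues as $\hat G$ and $G$, respectively. All diagonal entries of $G$ equal one, as do all but at most one of those of $\hat G$. By the Hoffman--Wielandt inequality, the ordered spectra of $\hat A$ and $A$ are therefore at Euclidean distance $O_p(\sqrt n/\varsigma)=O_p(n^{-1/2})$.

For Gaussian multipliers, $W(A)$ has the conditional law of $\sum_k\lambda_k(A)(e_k^2-1)/\sqrt2$, and likewise for $\hat A$. So the two laws are at distance $O_p(n^{-1/2})$. The entries of $A$ and $\hat A$ are $O(1/n)$, so $\rho(A)+\rho(\hat A)=O(n^{-1/2})$. Lemmas~\ref{lem:quad}(a) and~\ref{lem:oracle} now give (i).

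\subsubsection*{Case 2: $\tau\to0$}

Choose $t$ with $m_1(t)=L/\sqrt n$, as Lemma~\ref{lem:loc}(b) permits. Lemma~\ref{lem:mono} gives $m_2(t)\le L^2\Lambda/n$. By Lemma~\ref{lem:mom}(b),
\begin{equation}\label{eq:basic}
\begin{aligned}
\E\|w\|^2&\le C\Lambda, & \E\|AD_w\|_F^2&\le C\Lambda/n,\\
\E\sum_iw_i\|A_i\|^2&\le Cn^{-1/2},\qquad & \E\|D_wAD_w\|_F^2&\le C\Lambda^2/n^2 .
\end{aligned}
\end{equation}
We use $1\le\Lambda\le\sqrt n$ throughout, and set $\varepsilon=(\tau+1/n)^{1/2}\to0$.

\medskip\noindent\emph{Step 1: the estimating equation.}
We have $\|\sum_iU_i\|^2=n+2S_n=n\{1+o_p(1)\}$. By \eqref{eq:score}, $\hat t=\|\hat\mu\|$ is thus positive with probability tending to one. Define
\[
v=\hat\mu/\hat t,\qquad s_i=U_i^\top v,\qquad b_i=b_{\hat t}(R_i)\le w_i,\qquad a_i=(1-b_i^2)^{1/2}.
\]
The vector $Y_i=a_iU_i-b_iv$ is a positive multiple of $X_i-\hat\mu$, and $\|Y_i\|^2=1-2a_ib_is_i$.

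Let $B=\{i:b_i|s_i|>1/4\}$. Set $(\tilde a_i,\tilde b_i)=(a_i,b_i)/\|Y_i\|$ for $i\notin B$, and $(\tilde a_i,\tilde b_i)=(a_i,b_i)$ for $i\in B$. Then $\tilde U_i=\tilde a_iU_i-\tilde b_iv$ equals $\hat U_i$ for $i\notin B$. For all $i$,
\begin{equation}\label{eq:tilde}
\|\tilde U_i\|\le\sqrt2,\qquad|\tilde a_i-1|\le Cw_i,\qquad 0\le\tilde b_i\le2w_i,\qquad|\tilde b_i-b_i|\le Cw_i^2|s_i| .
\end{equation}
If $\hat\mu=X_i$, then $b_is_i=2^{-1/2}$ and $i\in B$. So \eqref{eq:score} yields
\begin{equation}\label{eq:ee}
\Big\|\beta v-\sum_i\tilde a_iU_i\Big\|\le C|B|,\qquad\text{where }\beta=\sum_i\tilde b_i .
\end{equation}
By \eqref{eq:basic},
\begin{equation}\label{eq:B}
|B|/16\le\|D_ws\|^2\le\|D_wGD_w\|_{\op}\le1+\varsigma\|D_wAD_w\|_F=O_p(\sqrt n\,\varepsilon).
\end{equation}
By Lemma~\ref{lem:mom}(b),
\[
\Big\|\sum_i(\tilde a_i-1)U_i\Big\|^2\le C\sum_{i,j}w_iw_j|G_{ij}|=O_p(\Lambda+n\sqrt\tau)=o_p(n).
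\]
Taking norms in \eqref{eq:ee}, we get $\beta=\sqrt n\{1+o_p(1)\}$.

\medskip\noindent\emph{Step 2: the projections $s_j$.}
Taking the inner product with $U_j$ in \eqref{eq:ee} gives
\begin{equation}\label{eq:sj}
|\beta s_j-1|\le C(w_j+\eta_j+|B|),\qquad
\eta_j=\Big|\sum_{i\ne j}G_{ij}\Big|+\sum_{i\ne j}w_i|G_{ij}| .
\end{equation}
Given $X_j$, the variables $G_{ij}$, $i\ne j$, are independent and centered. Expanding the squares and using Lemma~\ref{lem:mom}(b), we find $\E\eta_j^2\le Cn\tau$ and $\E w_j^2\eta_j^2\le C\Lambda\tau$. Together with \eqref{eq:B}, this gives
\begin{equation}\label{eq:s}
\|s\|^2=O_p(n\varepsilon^2),\qquad\|D_ws\|^2=O_p(\Lambda\varepsilon^2).
\end{equation}
Hence $|B|=O_p(\Lambda\varepsilon^2)$. If $n\tau\le1$, this bound tends to zero, so $B$ is empty with probability tending to one. If $n\tau>1$, then $\varepsilon^2\le2\tau$. In either case,
\begin{equation}\label{eq:B2}
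|B|=O_p(\Lambda\tau).
\end{equation}

We also need a bound on $\|Ab\|$. Write $X_i=\epsilon_iX_i'$, with Rademacher signs $\epsilon_i$ independent of the $X_j'$. Condition on the $X_j'$ and order the indices so that $R_1\le\dots\le R_n$. Let $A'$ be the matrix $A$ computed from the $X'_j$, so that $A=D_\epsilon A'D_\epsilon$. Whatever the value of $\hat t<t$, the ratio $b_i/w_i$ lies in $[0,1]$ and is nonincreasing in $i$. Summation by parts, Doob's $L^2$ inequality and \eqref{eq:basic} give
\begin{equation}\label{eq:Ab}
\|Ab\|=\Big\|\sum_i\epsilon_ib_iA_i'\Big\|\le\max_k\Big\|\sum_{i\le k}\epsilon_iw_iA_i'\Big\|=O_p(\sqrt{\Lambda/n}).
\end{equation}
By \eqref{eq:tilde} and \eqref{eq:s}, $\|A(\tilde b-b)\|\le C\|AD_w\|_F\|D_ws\|=O_p(\Lambda/\sqrt n)$. Therefore
\begin{equation}\label{eq:Abt}
\|A\tilde b\|+\|AD_{\tilde b}\|_F=O_p(\Lambda^{1/2}n^{-1/4}).
\end{equation}

\medskip\noindent\emph{Step 3: the upper bound.}
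Let $d_i=\tilde a_is_i$ and $\tilde G=(\tilde U_i^\top\tilde U_j)$. Then $H=\hat A-A$ equals $H_1+H_2+H_3$, where
\[
H_1=\frac{\off(\hat G-\tilde G)}{\varsigma},\qquad
H_2=D_{\tilde a}AD_{\tilde a}-A,\qquad
H_3=\frac{\off(\tilde b\tilde b^\top-\tilde bd^\top-d\tilde b^\top)}{\varsigma}.
\]
Let $M$ be any matrix allowed in the definition of $\gamma$. Then $MA$ is symmetric, and its $i$th column has norm at most $\|A_i\|$. The bounds below are uniform in $M$.

The entries of $H_1$ are at most $3/\varsigma$ in modulus, and vanish outside the rows and columns indexed by $B$. So $\|H_1\|_F^2=O_p(\Lambda/n)$ by \eqref{eq:B2}. Since $w_i>1/4$ on $B$,
\[
|\tr(MAH_1)|\le C\|AD_w\|_F\|H_1\|_F=O_p(\Lambda/n).
\]

With $J=D_{\tilde a}-I_n$, we have $H_2=JA+AJ+JAJ$. By \eqref{eq:basic} and \eqref{eq:tilde}, $\|H_2\|_F^2=O_p(\Lambda/n)$ and
\[
|\tr(MAH_2)|\le2\sum_i|J_{ii}|\,\|A_i\|^2+\|A\|_F\|JAJ\|_F=O_p(n^{-1/2}).
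\]

For $H_3$, note that $\|\tilde b\|=O_p(\Lambda^{1/2})$ and that, by \eqref{eq:s},
\[
\frac{\|\tilde b\|+2\|d\|}{\varsigma}=O_p\Big(\frac{\sqrt\Lambda+\sqrt{n\tau}}{n\sqrt\tau}\Big)=O_p\{\Lambda^{-1/2}(\delta+n^{-1/4})\}.
\]
Hence $\|H_3\|_F=O_p(\delta+n^{-1/4})$. With $y=\tilde b-2d$, symmetry of $MA$ gives
\[
\varsigma|\tr(MAH_3)|=\Big|y^\top MA\tilde b-\sum_i(MA)_{ii}\tilde b_iy_i\Big|\le\|y\|\big(\|A\tilde b\|+\|AD_{\tilde b}\|_F\big).
\]
Using \eqref{eq:Abt} and collecting the three parts, we obtain $\|H-H_3\|_F=O_p(n^{-1/4})$ and
\begin{equation}\label{eq:H}
\|H\|_F=O_p(\delta+n^{-1/4}),\qquad\gamma(A,H)=O_p(n^{-1/4}\delta+n^{-1/2}).
\end{equation}
Lemmas~\ref{lem:quad}(b) and~\ref{lem:oracle} now prove (i).

\medskip\noindent\emph{Step 4: the lower bound.}
Assume $n^{1/2}\delta^2\to\infty$. Then $n\tau=\Lambda^2/(n\delta^2)=o(\Lambda)$, and so $\Lambda\tau\to0$. By \eqref{eq:B2}, $B$ is empty with probability tending to one.

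Let $\iota=n^{-1/2}(1,\dots,1)^\top$. When $B$ is empty, \eqref{eq:tilde} and \eqref{eq:sj} give $|\beta d_j-1|\le C(w_j+\eta_j)$. Hence
\[
\|d-\iota\|=o_p(1)+O_p(\sqrt{\Lambda/n}+\sqrt{n\tau})=o_p(\sqrt\Lambda).
\]
By \eqref{eq:tilde} and \eqref{eq:s}, $\|\tilde b-b\|=o_p(\sqrt\Lambda)$ and $\sum_i|\tilde b_i-b_i|\le C\|w\|\|D_ws\|=o_p(\sqrt n)$. The latter bound gives $\iota^\top b=1+o_p(1)$.

Let $z=b-(\iota^\top b)\iota$. Since $\varsigma H_3=\off\{(\tilde b-d)(\tilde b-d)^\top-dd^\top\}$ and $\varsigma n^{-1/4}=o(\Lambda)$, we conclude that
\begin{equation}\label{eq:ranktwo}
\|\varsigma H-\off(zz^\top-\iota\iota^\top)\|_F=o_p(\Lambda).
\end{equation}
As $\sum_iz_i=0$ and $|z_i|\le1$,
\begin{align*}
\|\off(zz^\top-\iota\iota^\top)\|_F^2
&=\|z\|^4-\sum_iz_i^4+\frac{2\|z\|^2}n+1-\frac1n\\
&\ge\|z\|^4-\|z\|^2+1-\frac1n\ \ge\ \frac{(1+\|z\|^2)^2}4-\frac1n .
\end{align*}

We claim that $\Lambda/(1+\|z\|^2)=O_p(1)$. This is clear if $\Lambda$ is bounded, so by passing to subsequences we may assume $\Lambda\to\infty$. Choose $t^-$ with $m_1(t^-)=1/(2\sqrt n)$. Lemma~\ref{lem:mono} gives $nm_2(t^-)\ge\Lambda/4$. By Chebyshev's inequality,
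\[
\sum_ib_{t^-}(R_i)^k=nm_k(t^-)\{1+o_p(1)\},\qquad k=1,2.
\]
Since $\sum_ib_i=\sqrt n\{1+o_p(1)\}$, the case $k=1$ shows that $\hat t>t^-$ with probability tending to one. The case $k=2$ then gives $\|b\|^2\ge\Lambda/5$ with probability tending to one. As $1+\|z\|^2=\|b\|^2+o_p(1)$, the claim follows.

Thus $\|H\|_F\asymp_p\delta$. By \eqref{eq:H} and Lemma~\ref{lem:oracle}, $\gamma(A,H)+\rho(A)=o_p(\delta^2)$ and $\Pbb(\|A\|_F\le2)\to1$. Lemma~\ref{lem:quad}(b) and (c) give
\[
\|\law^*(W(\hat A))-\law^*(W(A))\|_3\asymp_p\min(1,\delta^2).
\]
Since $n^{-1/2}=o\{\min(1,\delta^2)\}$, Lemma~\ref{lem:oracle} proves (ii).

\subsubsection*{Proof of part (iii)}

Sufficiency of $\delta_n\to0$ follows from (i). Necessity follows from (ii), applied along a subsequence on which $\delta_n$ is bounded away from zero.

For the remaining claims we may pass to a subsequence on which \eqref{eq:limit} holds. Then $T_n\cd T_\infty$ by Proposition~\ref{prop:null}. The distribution function $F$ of $T_\infty$ is continuous. So convergence to $\law(T_\infty)$ in $\|\cdot\|_3$, convergence in Kolmogorov distance and weak convergence are all equivalent. Under consistency, the $(1-\alpha)$-quantile $c^*$ of $\law^*(T^*)$ satisfies $F(c^*)\to1-\alpha$ in probability, while $F(T_n)$ is asymptotically uniform. Hence $\Pbb(T_n>c^*)\to\alpha$. \qed

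\subsection{Proof of Corollary~\ref{cor:q}}

Part (a) follows from $(n^2\tau)^{-1}\le\delta_n^2\le(n\tau)^{-1}$. For $q\in[1,2]$, Lemma~\ref{lem:mono} gives
\[
\Lambda_n\le nm_q(t_n)\le n^{1-q/2}\zeta_q/\zeta_1^q ,
\]
which proves (b).

For (c), let $R_1=n^{-1/2}$ with probability $n^{-q/2}$, and $R_1=1$ otherwise. Then $1\le\zeta_1\le\zeta_q\le2$. Since $m_1(t)\le t\zeta_1$, we have $t_n\ge1/(2\sqrt n)$, and so $\Lambda_n\ge n^{1-q/2}/5$. Therefore $\delta_n^2\asymp p/n^q$. \qed

\subsection{Proof of Theorem~\ref{thm:beyond}}

The limit of $S_n$ follows from Proposition~\ref{prop:null}. Here $\tau\to0$, $\Lambda_n=O(1)$, and $\delta_n$ is bounded away from zero. So Step 4 above applies, and we keep its notation.

By Lemma~\ref{lem:mono}, $\E\sum_iw_i^q=O(n^{1-q/2})\to0$. Hence $\max_ib_i=o_p(1)$, and $b_i=a_i\hat t/R_i=\{1+o_p(1)\}\hat t/R_i$ uniformly in $i$. The variables $(\zeta_1R_i)^{-1}$ are bounded in $L^q$ with $q>2$, so the weak law of large numbers gives
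\[
\frac{\|b\|^2}{(\iota^\top b)^2}=\{1+o_p(1)\}\frac{n\sum_iR_i^{-2}}{(\sum_iR_i^{-1})^2}=\Lambda_\infty+o_p(1).
\]
Thus $\|z\|^2=\Lambda_\infty-1+o_p(1)$ and $\max_i|z_i|=o_p(1)$. By \eqref{eq:ranktwo},
\[
\|\varsigma\hat A-(\varsigma A+zz^\top-\iota\iota^\top)\|_F=o_p(1),\qquad\varsigma\to\sqrt\ell .
\]
In particular $\rho(\varsigma\hat A)=o_p(1)$, so we may take Gaussian multipliers in $S^*=\varsigma\, e^\top\hat Ae/2$. If $\Lambda_\infty=1$, we may also replace $z$ by $0$.

Let $P$ be the projection onto the orthogonal complement of $z$ and $\iota$. By \eqref{eq:Ab} and $\E\|A\iota\|^2=1/n$, we have $\|A-PAP\|_F=o_p(1)$. For symmetric $N$, the centered form $e^\top Ne-\tr N$ has variance $2\|N\|_F^2$. Therefore, up to a term with conditional second moment $o_p(1)$,
\[
2S^*=\varsigma\{e^\top PAPe-\tr(PAP)\}+\{(z^\top e)^2-\|z\|^2\}-\{(\iota^\top e)^2-1\}.
\]
The three terms are conditionally independent, since they involve orthogonal projections of $e$. The first is asymptotically equivalent to $\sqrt2\,\varsigma W(A)$. By Lemma~\ref{lem:oracle}, its conditional law tends to that of $\sqrt{2\ell}\,T_\infty$. \qed

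\subsection{Proof of Theorem~\ref{thm:diff}}

(i) The vector $r_1u_1-r_2u_2$ is rotation invariant and almost surely nonzero, so its direction is uniform. Hence the $\check U_k$ are i.i.d.\ with the law of $U_1$. Apply Lemma~\ref{lem:oracle} with sample size $n'$, and Proposition~\ref{prop:null} with sample sizes $n'$ and $n$. The statement on size follows as in Theorem~\ref{thm:main}(iii).

(ii) For $X_i\sim N(0,\diag(\theta,1))$, the eigenvalues of $\Sigma_U$ are $\lambda$ and $1-\lambda$, where $\lambda=\E\{\theta Z_1^2/(\theta Z_1^2+Z_2^2)\}$. At $\theta=2$ we have $\lambda>1/2$ and $d\lambda/d\theta>0$.

By Proposition~\ref{prop:null}, $\law(S_n/n)$ is within $Cn^{-1/2}$ of the law of $\{\lambda Z_1^2+(1-\lambda)Z_2^2-1\}/2$. The characteristic function of the latter has modulus $[(1+\lambda^2)\{1+(1-\lambda)^2\}]^{-1/4}$ at the point $1$. This has nonzero derivative for $\lambda\in(1/2,1)$. So, for a large fixed $K$, the laws of $S_n/n$ at $\theta=2$ and at $\theta=2+K/\sqrt n$ are eventually at distance at least $n^{-1/2}$.

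The two sequences of sample distributions are mutually contiguous. An estimator with error $o_p(n^{-1/2})$ under both would thus be within $o_p(n^{-1/2})$ of both laws under $\theta=2$, which is impossible. \qed

\subsection{Proof of Proposition~\ref{prop:power}}

In this proof $\mu$ is general. Theorem~\ref{thm:beyond} applies with $\ell=0$ and $\Lambda_\infty=1$. So the critical value of the median-centered test tends in probability to $(1-\chi^2_{1,\alpha})/2>0$, where $\chi^2_{1,\alpha}$ is the lower $\alpha$-quantile of $\chi_1^2$. Under $H_0$ we have $S_n^{\rm obs}=O_p(\sigma_n)$ and $\sigma_n\to0$, so the size tends to zero.

Let $\vartheta$ and $\Omega$ be the mean and covariance of $U(X_1)$. The Gaussian Poincar\'e inequality gives $\|\Omega\|_{\op}\le\E\|X_1\|^{-2}\le1/(p-2)$, and $\tr\Omega\le1$. By continuity we can choose $\mu$ so that $\E S_n^{\rm obs}=\binom n2\|\vartheta\|^2=\sigma_n^{1/2}$. Then
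\[
\Var(S_n^{\rm obs})=\binom n2\tr\Omega^2+n(n-1)^2\vartheta^\top\Omega\vartheta=O(\sigma_n^2).
\]
So $S_n^{\rm obs}=\sigma_n^{1/2}\{1+o_p(1)\}$ tends to zero, and the power of the median-centered test tends to zero. On the other hand, $S_n^{\rm obs}/\sigma_n\to\infty$ in probability, while the quantile of $\law^*(T_D^*)$ is $O_p(1)$ by Theorem~\ref{thm:diff}. The power of the difference test therefore tends to one. \qed

\end{document}
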